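# A LEAST SQUARES PROOF THAT TH(G) IS A POLYTOPE EXACTLY FOR PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Grötschel, Lovász and Schrijver states that their relaxation $\mathrm{TH}(G)$ of the stable set polytope of a finite simple graph $G$ is a polytope if and only if $G$ is perfect. We prove this directly from the definition of $\mathrm{TH}(G)$, without semidefinite duality, antiblockers or a lifted representation. The proof rests on one least squares inequality. Its two equality conditions show, respectively, that the nontrivial facets of $\mathrm{TH}(G)$ come from cliques and that $\mathrm{TH}(G)$ contains no fractional vertex of the clique relaxation.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n=|V|\ge 1$. For $U\subseteq V$ and $x\in\mathbb R^V$, write $e^U$ for the incidence vector of $U$, $G[U]$ for the subgraph induced by $U$, and $x(U)=\sum_{i\in U}x_i$. The graph is *perfect* if the chromatic number $\chi(G[U])$ equals the clique number $\omega(G[U])$ for all $U\subseteq V$.

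The convex hull of the vectors $e^S$, over all stable sets $S$ including the empty one, is $\mathrm{STAB}(G)$. The polytope $\mathrm{QSTAB}(G)$ is cut out by the *nonnegativity constraints* and the *clique constraints*

$$x_i\ge 0\quad(i\in V),\tag{1}$$

$$x(C)\le 1\quad(C\text{ a clique of }G).\tag{2}$$

A family $a=(a_i\in\mathbb R^N\mid i\in V)$, with $N$ any positive integer, is an *orthogonal representation* of $G$ if $a_i^{\mathrm T}a_j=0$ whenever $i$ and $j$ are distinct and nonadjacent. Zero vectors are allowed. The representation is *orthonormal* if all its vectors have length one. The convex set $\mathrm{TH}(G)$ of [7] consists of the points satisfying (1) and

$$\sum_{i\in V}(c^{\mathrm T}u_i)^2x_i\le 1\qquad(u\text{ an orthonormal representation of }G,\ \|c\|=1).\tag{3}$$

Two classical results relate the three sets.

**Theorem 1.1 ([7, 11])** $\mathrm{STAB}(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$.

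**Theorem 1.2 ([3, 6])** *$G$ is perfect if and only if $\mathrm{STAB}(G)=\mathrm{QSTAB}(G)$.*

In particular, $\mathrm{TH}(G)$ contains $0$ and every $e^{\{i\}}$, so it has dimension $n$. A *facet* of $\mathrm{TH}(G)$ is an $(n-1)$-dimensional set of the form $\{x\in \mathrm{TH}(G)\mid p^{\mathrm T}x=b\}$, where $p^{\mathrm T}x\le b$ is valid for $\mathrm{TH}(G)$. This inequality is said to *define* the facet. Our aim is a short proof of the second of the following two theorems, by way of the first.

**Theorem 1.3 ([7])** *Every facet of $\mathrm{TH}(G)$ is defined by one of the constraints (1) and (2).*

**Theorem 1.4 ([7])** *The set $\mathrm{TH}(G)$ is a polytope if and only if the graph $G$ is perfect.*

Our tool is a version of (3) in which the vectors need not be normalized and can therefore be moved more freely. Put

$$\Phi(x,a,c)=\|c\|^2-\sum_{i\in V}x_i\left(2c^{\mathrm T}a_i-\|a_i\|^2\right).$$

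**Theorem 1.5** *Let $x\in\mathrm{TH}(G)$, let $a$ be an orthogonal representation of $G$ in $\mathbb R^N$, and let $c\in\mathbb R^N$. Then $\Phi(x,a,c)\ge0$. If equality holds, then*

(i) $c=\sum_{i\in V}x_ia_i$, *and*

(ii) $c-a_j\in\operatorname{span}\{a_i\mid i\ne j\}$ *for every $j$ with $x_j>0$.*

Section 2 proves Theorems 1.5 and 1.1. Condition (i) comes from moving $c$, and it yields Theorem 1.3 in Section 3. Condition (ii) comes from moving $a_j$, and it yields the next theorem in Section 4.

**Theorem 1.6 ([5])** *Every vertex of $\mathrm{QSTAB}(G)$ that belongs to $\mathrm{TH}(G)$ is a 0–1 vector.*

**Proof of Theorem 1.4.** If $G$ is perfect, Theorems 1.1 and 1.2 show that $\mathrm{TH}(G)$ equals the polytope $\mathrm{STAB}(G)$.

Conversely, let $\mathrm{TH}(G)$ be a polytope. Having dimension $n$, it is the solution set of its facet defining inequalities. Hence it contains $\mathrm{QSTAB}(G)$ by Theorem 1.3. By Theorem 1.6, every vertex of $\mathrm{QSTAB}(G)$ is then a 0–1 vector, and its support is stable because every edge is a clique. Thus $\mathrm{STAB}(G)=\mathrm{QSTAB}(G)$, and $G$ is perfect by Theorem 1.2. ∎

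Section 5 gives the classical proof of Theorem 1.2. The whole argument therefore assumes only linear algebra, compactness and textbook facts on convex sets and polytopes.

The earlier proofs of Theorem 1.4 known to us first establish a second description of $\mathrm{TH}(G)$ by a duality argument. The original proof [7, 8] uses the theorem that the antiblocker of $\mathrm{TH}(G)$ is $\mathrm{TH}(\overline G)$, where $\overline G$ is the complement of $G$. That theorem rests on the min–max theory of the weighted theta function; see also [2] and [13, Chapter 67]. Fujie and Tamura [5] avoid the antiblocker by describing $\mathrm{TH}(G)$ with convex quadratic inequalities. They obtain these from the lifted representation of Lovász and Schrijver [12] and a duality theorem for semidefinite relaxations [4, 9], and they then need a structure theorem for facets of quadratically defined sets. The recent use of their argument in [1, Lemma 20] also takes the quadratic description as given. The present proof needs none of these results: completing a square three times, in the proof of Theorem 1.5, replaces them.

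Several ingredients are borrowed. The plan of treating facets first and vertices second is that of [5]. Section 3 is essentially the facet argument of [7], with (i) in place of its eigenvector equation. The clique vectors of Section 4 come from the constraint matrix used in [5], and moving $a_j$ is a geometric form of the perturbation of one diagonal entry made there. We recall that a form of Theorem 1.6 also appears in Shepherd [14], although we have not been able to consult that chapter. Our contribution is to derive Theorem 1.5 straight from (3), and to show that its equality case gives both the facet step and the vertex step.

## 2. A Least Squares Inequality for TH(G)

**Proof of Theorem 1.5.** Write $a_i=\lambda_iu_i$ with $\lambda_i\in\mathbb R$ and $u$ an orthonormal representation. To do so, normalize each nonzero $a_i$, and for each zero $a_i$ append a new coordinate and let $u_i$ be its unit vector. For any such expression of $a$,

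$$\Phi(x,a,c)=\Big(\|c\|^2-\sum_{i\in V}(c^{\mathrm T}u_i)^2x_i\Big)+\sum_{i\in V}x_i\,(c^{\mathrm T}u_i-\lambda_i)^2.\tag{4}$$

The first term is nonnegative by (3), after scaling $c$, and the second by (1). So $\Phi(x,a,c)\ge0$ for all $a$ and $c$.

Now suppose that $\Phi(x,a,c)=0$. Then no change of $c$, and no change of $a$ to another orthogonal representation, can decrease $\Phi$.

(i) With $s=\sum_{i\in V}x_ia_i$, we have

$$\Phi(x,a,c)=\|c-s\|^2+\sum_{i\in V}x_i\|a_i\|^2-\|s\|^2.\tag{5}$$

Replacing $c$ by $s$ decreases $\Phi$ by $\|c-s\|^2$. Hence $c=s$.

(ii) We also have

$$\Phi(x,a,c)=(1-x(V))\|c\|^2+\sum_{i\in V}x_i\|c-a_i\|^2.$$

Let $h$ be the component of $c-a_j$ orthogonal to $\operatorname{span}\{a_i\mid i\neq j\}$, and replace $a_j$ by $a_j+h$. No inner product $a_i^{\mathrm T}a_j$ with $i\ne j$ changes, so we still have an orthogonal representation. By Pythagoras' theorem, $\Phi$ decreases by $x_j\|h\|^2$. Hence $h=0$ if $x_j>0$. ∎

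**Proof of Theorem 1.1.** If $S$ is stable, the vectors $u_i$ $(i\in S)$ in (3) are orthonormal, so $e^S$ satisfies (3) by Bessel's inequality. This gives the first inclusion. Given a clique $C$, take $u_i=c$ for $i\in C$, and choose the other $u_i$ orthonormal and orthogonal to $c$. Then (3) becomes $x(C)\le1$, which gives the second. ∎

**Remark.** Although we do not need it, the quadratic description in [5, Theorem 1.5] follows at once. It says that $x\in\mathrm{TH}(G)$ if and only if $x^{\mathrm T}Mx\le\sum_iM_{ii}x_i$ for the Gram matrix $M$ of every orthogonal representation $a$. By (5), this condition means that $\Phi(x,a,c)\ge0$ for all $a$ and $c$, so it is necessary. Conversely, it gives (3) on taking $\lambda_i=c^{\mathrm T}u_i$ in (4). It gives $x_i^2\le x_i$, and hence (1), on taking $a_i$ to be the only nonzero vector.

## 3. Proof of Theorem 1.3

Let $F$ be a facet of $\mathrm{TH}(G)$, and let $z$ be a point in the relative interior of $F$.

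Some constraint (1) or (3) is tight at $z$. Indeed, each constraint (3) involves only $n+1$ unit vectors, so we may fix $N=n+1$. The coefficient vectors of these constraints therefore form a compact set. If no constraint were tight at $z$, all of them would hold in a neighborhood of $z$, whereas $z$ is a boundary point of $\mathrm{TH}(G)$.

A valid inequality that is tight at the relative interior point $z$ is tight on all of $F$. Since $F$ has dimension $n-1$, such a constraint defines $F$. If it is of type (1), we are done.

Otherwise it is a constraint (3), given by some $u$ and $c$. Put $a_i=(c^{\mathrm T}u_i)u_i$. By (4), $\Phi(x,a,c)=0$ for all $x\in F$, so Theorem 1.5 (i) gives

$$\sum_{i\in V}x_ia_i=c\qquad(x\in F).$$

The affine hull of $F$ is a hyperplane missing the origin, so $F$ spans $\mathbb R^V$ linearly. Thus the linear map $x\mapsto\sum_ix_ia_i$ takes all its values in $\mathbb Rc$. In particular, each $a_i$ is a multiple of $c$, which means that $c^{\mathrm T}u_i=0$ or $u_i=\pm c$.

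Let $C=\{i\in V\mid u_i=\pm c\}$. No two vectors $u_i$ with $i\in C$ are orthogonal, so $C$ is a clique, and the constraint reads $x(C)\le1$. ∎

## 4. Proof of Theorem 1.6

Let $x\in\mathrm{TH}(G)$ be a vertex of $\mathrm{QSTAB}(G)$, with support $U$. We may assume $U\neq\emptyset$. Let $C_1,\dots,C_m$ be the cliques with $x(C_k)=1$, and let $c\in\mathbb R^m$ be the all-ones vector. For $i\in U$, let $a_i\in\{0,1\}^m$ be the incidence vector of $\{k\mid i\in C_k\}$. For $i\notin U$, let $a_i=0$. Distinct nonadjacent vertices share no clique, so $a$ is an orthogonal representation.

A vertex is the only solution of the constraints tight at it, read as equations. Hence $(x_i\mid i\in U)$ is the only solution of

$$\sum_{i\in U}y_ia_i=c.\tag{6}$$

Since $a_i$ is a 0–1 vector, $\|a_i\|^2=c^{\mathrm T}a_i$. Therefore

$$\Phi(x,a,c)=\|c\|^2-c^{\mathrm T}\sum_{i\in U}x_ia_i=0.$$

Let $j\in U$. Theorem 1.5 (ii) says that (6) has a solution with $y_j=1$. By uniqueness, $x_j=1$. ∎

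## 5. Proof of Theorem 1.2

The arguments in this section are classical [3, 6, 10] and are included to keep the paper self-contained. The lemma is a form of Lovász's replication lemma [10].

**Lemma 5.1** *Let $G$ be perfect and let $k\ge 0$ be an integer. If $w\in\mathbb R^V$ is a nonnegative integer vector with $w(C)\le k$ for all cliques $C$, then $w$ is a sum of $k$ incidence vectors of stable sets, possibly empty or repeated.*

**Proof.** We use induction on $w(V)$, for all $k$ at once. If $w=e^U$ is a 0–1 vector, color $G[U]$ with at most $k$ colors.

Otherwise $w_j\ge2$ for some $j$. By induction, $w-e^{\{j\}}=e^{S_1}+\dots+e^{S_k}$ with stable sets $S_1,\dots,S_k$, and we may assume $j\in S_1$. Put

$$w'=w-e^{S_1}=e^{\{j\}}+e^{S_2}+\dots+e^{S_k}.$$

For a clique $C$, the first expression gives $w'(C)\le k-1$ if $j\in C$, and the second gives the same bound if $j\notin C$. By induction, $w'$ is a sum of $k-1$ incidence vectors of stable sets. Adding $e^{S_1}$ completes the proof. ∎

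**Proof of Theorem 1.2.** Let $G$ be perfect. Each vertex of $\mathrm{QSTAB}(G)$ is rational, so it equals $w/k$ for some $w$ and $k\ge1$ as in Lemma 5.1. It therefore lies in $\mathrm{STAB}(G)$. With Theorem 1.1, this gives $\mathrm{STAB}(G)=\mathrm{QSTAB}(G)$.

Conversely, assume this equality. We show $\chi(G[U])\le\omega(G[U])$ by induction on $|U|$, the case $U=\emptyset$ being trivial. Let $k=\omega(G[U])\geq 1$. The point $e^U/k$ lies in $\mathrm{QSTAB}(G)$, so it is a convex combination, with positive coefficients, of incidence vectors of stable sets. Let $S$ be one of these sets; then $S\subseteq U$.

The constraint of each $k$-element clique in $G[U]$ is tight at $e^U/k$, and hence at $e^S$. So $S$ meets all these cliques, and $\omega(G[U\setminus S])\le k-1$. Color $G[U\setminus S]$ with at most $k-1$ colors by induction, and use one more color for $S$. Since $\chi\geq\omega$ always holds, $G$ is perfect. ∎
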